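\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\qed{\hspace*{\fill}{\large$\square$}\medskip}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\let\phi\varphi
\let\le\leqslant
\let\ge\geqslant

\begin{document}

\title{The competitive ratio of partial sorting\\
  \large\em How much harder it is to learn a poset than to verify it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Verifying a partial order by pairwise comparisons means comparing its covering
and critical pairs. It is shown that a randomized algorithm can learn every
$n$-element poset with $q$ such pairs, without error and without knowing $q$,
using $O(q\sqrt n\log^{3/2}n)$ expected comparisons. For every $q\ge15n$, a
family of three-level posets with at most $q$ such pairs is constructed which
requires $\Omega(\min\{q\sqrt n,n^2\})$ comparisons on average. Only
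comparisons are counted, not computation time.

~

\noindent
{\bf Key words:} certificate, competitive ratio, critical pair, poset, sorting.
\end{abstract}

\section{Introduction}

In partial sorting, an unknown partial order $P$ on $n$ elements has to be
determined by asking an oracle how two given elements are related.
Heitzig~\cite{H} showed that this takes $n^2/4+o(n^2)$ comparisons on average
when all posets are equally likely. His lower bound rests on a fact that holds
for each single poset: every algorithm must compare all members of the set
$Q(P)$ of covering and critical pairs \cite[Lemma~1]{H}. These pairs also
suffice to verify a correct guess. So for the uniform distribution, learning is
asymptotically no harder than verifying. How much of this remains true for
other distributions, or for individual posets?

In this paper, the question is answered up to a factor of $O(\log^{3/2}n)$.
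Let $f(n,q)$ be the least number such that some error-free randomized algorithm
needs at most $f(n,q)$ expected comparisons for each $P$ with $|Q(P)|\le q$.
We prove that, for $n\ge144$ and $q\ge15n$,
\[ \frac{\min\{q\sqrt n,\,n^2\}}{1000}\;\le\; f(n,q)\;\le\;
   O\big(\min\{q\sqrt n\log^{3/2}n,\,n^2\}\big). \]
One algorithm attains the upper bound for all $q$ at once. Hence the optimal
randomized {\em competitive ratio}, the worst quotient of expected cost and
$|Q(P)|$, lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/2}n)$. In
particular, under every distribution the mean of $|Q(P)|$ determines the
optimal average cost to within the latter factor. Moreover, $n^{3/2}$ is a
threshold. Some posets that can be verified with $O(n^{3/2})$ comparisons are,
up to a constant factor, as hard to learn as a uniformly random one, whereas
all posets with $|Q(P)|=o\big((n/\log n)^{3/2}\big)$ can be learned with
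$o(n^2)$ expected comparisons.

Earlier upper bounds use other parameters. Faigle and Tur\'an~\cite{FT} learn
a poset with $N$ ideals by $O(n\log N)$ comparisons, and Daskalakis, Karp,
Mossel, Riesenfeld, and Verbin~\cite{DKMRV} learn one of width $w$ by
$O(n(w+\log n))$ comparisons. These bounds are better than ours for narrow
posets, but both can be quadratic when $|Q(P)|=O(n)$, as they are for the
posets of Section~2 with $t=3$. We know of no earlier bound on the competitive
ratio below the trivial $O(n)$. The order of our lower bound at $q=\Theta(n)$
is already suggested by the familiar example of $\sqrt n$ disjoint chains
(cf.~\cite{DKMRV}); the construction shows that the same loss persists until
the cost becomes quadratic. Measuring an algorithm against the cheapest
certificate is an established approach, used for priced information
in~\cite{CFGKRS}, for variants of sorting in~\cite{GJ}, and for monotone
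Boolean functions in~\cite{Ku}.

Most of the work lies in the upper bound. The algorithm predicts all
comparisons from a conditional distribution, in the manner of the halving
algorithm~\cite{L} and of Kuszmaul and Narayanan's generalized
sorting~\cite{KN}. The predictions form a poset $M$ close to $P$, but $Q(M)$
may be far larger than $Q(P)$. The main step shows that, after suitable
preparation, an element lying in too many pairs of $Q(M)$ can be used to gain
much information about $Q(P)$ with $O(n)$ comparisons. The preparation uses
Quicksort-like splitting as in~\cite{DKMRV} and the $\eps$-net argument
of~\cite{HW}, and paying for correlations with entropy is familiar from
correlation rounding~\cite{RT}. The algorithm is not claimed to run in
polynomial time. The exact logarithmic factor and the deterministic competitive
ratio remain open.

\section{The lower bound}

As in \cite{H}, $\mathcal P(n)$ is the set of strict partial orders on
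$n=\{0,\dots,n-1\}$. For the unknown order $P$ we write $x<y$, and we put
$Py:=\{x:x<y\}$ and $xP:=\{y:x<y\}$. For another order $M$ we write $x<_My$,
$My$, and $xM$. A pair $(x,y)$ is {\em covering} if $x<y$ and
$xP\cap Py=\emptyset$. It is {\em critical} (``anti-covering'' in \cite{H}) if
\[ x\ne y,\qquad x\not<y,\qquad Px\subseteq Py,\qquad yP\subseteq xP, \]
in which case $x$ and $y$ are incomparable. Let $Q(P)$ be the graph on $n$
whose edges are the covering and critical pairs, taken without their
orientation, let $|Q(P)|$ be its number of edges, and put
$\mathcal P_q(n):=\{P\in\mathcal P(n):|Q(P)|\le q\}$.

The graph $Q(P)$ is connected, so $|Q(P)|\ge n-1$. Indeed, comparable elements
are joined by a path of covering pairs. For incomparable $x$ and $y$, choose
$x'\le x$ minimal with $x'\not\le y$ and then $y'\ge y$ maximal with
$x'\not\le y'$; the pair $(x',y')$ is critical.

All algorithms must return the correct order for every $P\in\mathcal P(n)$. By
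$c_\phi(P)$ we denote the number of comparisons that $\phi$ makes on $P$,
averaged over its random choices.

\begin{theorem}\label{thm:lower}
For $n\ge144$ and $q\ge15n$ there is a distribution on three-level posets in
$\mathcal P_q(n)$ under which every algorithm $\phi$ has
$\E\,c_\phi(P)\ge\min\{q\sqrt n,n^2\}/1000$.
\end{theorem}
{\em Proof.}
By Bertrand's postulate there is a prime $p$ with $\sqrt n/4\le p\le\sqrt n/2$.
Put $t:=\min\{p,\lfloor q/(5n)\rfloor\}\ge3$. The lower level $A$ consists of
elements $u_{ij}$ and the upper level $C$ of elements $v_{ij}$, where
$0\le i<t$ and $j\in\mathbb Z_p$. The other $n-2tp\ge p^2+n/4$ elements form
the middle level $B$. Each $b\in B$ carries a word $w(b)\in\mathbb Z_p^t$, and
$P$ consists of the relations
\[ u_{i,w_i(b)}<b<v_{i,w_i(b)}\qquad\mbox{and}\qquad
   u_{ij}<v_{i'j'}\quad(i\ne i'\mbox{ or }j=j'). \]
This is transitive. To $p^2$ fixed elements of $B$ we give the words
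$(\alpha+\beta i)_{i<t}$ with $\alpha,\beta\in\mathbb Z_p$. In any two
positions, these words show each pair of letters exactly once. The remaining
elements of $B$, at least $n/4$, are called {\em free}. Their first two letters
are fixed so that each pair of letters begins at most $\lceil n/p^2\rceil\le16$
of the words in $B$. Their other letters are independent and uniformly random.

Let us count $Q(P)$. Because of the fixed words, every relation between $A$ and
$C$ passes through $B$, so there are $2t|B|$ covering pairs. Now let $(x,y)$ be
critical. Then $x$ is not on a higher level than $y$, since otherwise
$Px\ne\emptyset=Py$ or $yP\ne\emptyset=xP$. If $x=u_{ij}$ and $y\in A\cup B$ is
incomparable to $x$, then $y<v_{ij'}$ for some $j'\ne j$, so that
$yP\not\subseteq xP$. Dually, $y\in C$ excludes $x\in B\cup C$. This leaves the
$tp(p-1)$ incomparable pairs in $A\times C$ and the pairs in $B$ with equal
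words. Therefore
\[ |Q(P)|\le 2tn+tn/4+8n\le5tn\le q. \]

For the cost, we may assume that $\phi$ is deterministic. Comparing $b\in B$
with $u_{ij}$ or $v_{ij}$ tests whether $w_i(b)=j$, and all other comparisons
have fixed results. Consider one random letter and condition on all others. As
long as the tests of this letter are negative, $\phi$ tries its values in a
fixed order, and it cannot stop before a test is positive or $p-1$ values are
excluded. The expected number of tests of this letter is thus at least
$\big(1+\dots+(p-1)+(p-1)\big)/p\ge p/2$. Summation over the letters gives
\[ \E\,c_\phi(P)\ge\frac n4\,(t-2)\,\frac p2\ge\frac{t\,n^{3/2}}{96}, \]
and $t\ge\min\{\sqrt n/4,\,q/(10n)\}$ finishes the proof.\qed

\section{A nearly optimal algorithm}

\begin{theorem}\label{thm:upper}
There is a randomized algorithm $\phi$ with
$c_\phi(P)=O\big(|Q(P)|\sqrt n\log^{3/2}n\big)$ for all $n\ge2$ and all
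$P\in\mathcal P(n)$, where the implied constant is absolute.
\end{theorem}

The core of $\phi$ is described in this section and analysed in the next one.
Given a guess $M\in\mathcal P(n)$, call a pair of distinct elements {\em wrong}
if $P$ and $M$ differ on it. A good guess with small $Q(M)$ is all we need.

\begin{lemma}\label{lem:finish}
For each $M\in\mathcal P(n)$ there is an algorithm which first compares the
pairs in $Q(M)$ and has the following property. If $P$ is random and each pair
is wrong with probability at most $\eps$, it makes at most $2\eps n^2$ further
comparisons on average.
\end{lemma}
{\em Proof.}
Let $\lambda(x)$ be the position of $x$ in a linear extension of $M$. First
treat the non-covering pairs $x<_My$ in order of increasing
$\lambda(y)-\lambda(x)$. For each, fix in advance some $z$ with $x<_Mz<_My$.
The true relations on $\{x,z\}$ and $\{z,y\}$ are already known. If $x<z<y$,
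infer $x<y$; otherwise compare $x$ and $y$.

Then decide whether $x<y$ for the ordered pairs $(x,y)$ that are incomparable
but not critical in $M$, in order of decreasing $\lambda(y)-\lambda(x)$. For
each, fix in advance some $z$ in $Mx\setminus My$ or in $yM\setminus xM$. In
the first case $(z,y)$ is incomparable in $M$ and has already been decided. If
$z<x$ and $z\not<y$, infer $x\not<y$; otherwise compare $x$ and $y$. The second
case is dual.

Each of the fewer than $n^2$ ordered pairs causes a comparison only if one of
two fixed pairs is wrong.\qed

With $M=P$, this shows that $Q(P)$ suffices for verification.

Now let $q\ge n$ be given, and let $P$ be drawn from a known distribution $\mu$
on $\mathcal P_q(n)$. Both assumptions will be removed at the end. Put
\[ K:=\big\lceil\sqrt{n\ln n}\,\big\rceil,\qquad \eps:=\frac1{100K},\qquad
   s:=\frac qK,\qquad k:=\min\{K,s\}. \]
We may assume that $n$ is so large that $100\le K\le n$. Note that
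$k\ge n/K\ge1$. Unless total costs are concerned, probabilities and
expectations are conditional on the {\em history}, that is, on all results and
random choices so far. Let $d(x)$ be the degree of $x$ in $Q(P)$. An element is
{\em finished} if it has been compared with all others. The algorithm
$\phi_\mu$ in Figure~\ref{fig:alg} uses four more notions.

\begin{figure}[t]
\caption{The algorithm $\phi_\mu$}\label{fig:alg}
\medskip
\noindent
input: an oracle for $P$, where $P$ has distribution $\mu$ on
$\mathcal P_q(n)$\\
output: $P$

\medskip\noindent
Start with a single block. Repeatedly execute the first line that applies, and
after each such step split all blocks by all finished elements (at no cost).

\medskip\noindent
\begin{tabular}{rp{0.88\textwidth}}
1&{\bf if} the probability that some sampling so far has failed exceeds $1/100$
  {\bf then} compare all pairs and stop\\[1mm]
2&{\bf if} some pair has no result of probability at least $1-\eps$
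  {\bf then} compare it\\[1mm]
3&{\bf if} $\E\,d(x)>k/10$ for an unfinished $x$
  {\bf then} compare $x$ with all other elements\\[1mm]
4&{\bf if}, for some block $C$ and element $g$, the set $A=C\cap Mg$ or
  $A=C\cap gM$ has $\eps|C|\le|A|\le(1-\eps)|C|$
  {\bf then} split $C$ by $g$\\[1mm]
5&{\bf if} some block is stale {\bf then} sample it\\[1mm]
6&{\bf if} an unfinished $a$ has more than $K$ unfinished lower covers in $M$
  {\bf then} probe $a$ (type I)\\[1mm]
7&{\bf if} an unfinished $a$ has more than $K$ unfinished $y$ with $(a,y)$
  critical in $M$ {\bf then} probe $a$ (type II)\\[1mm]
8&learn $P$ from $M$ by Lemma~\ref{lem:finish}, reusing known results, and stop
\end{tabular}
\end{figure}

{\em The guess.} When line 2 does not apply, each pair has a result of
probability at least $1-\eps$. These results form a relation $M$. It is a
partial order, since $x<_My<_Mz$ implies $\Pr(x<z)\ge1-2\eps>\eps$. Each pair
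is wrong with probability at most $\eps$, and no pair containing a finished
element is wrong.

{\em Blocks.} The algorithm keeps a partition of $n$ into {\em blocks}, listed
from bottom to top, such that $x<y$ implies that the block of $x$ is not above
that of $y$. To {\em split} a block $C$ by an element $g$, compare $g$ with all
of $C\setminus\{g\}$ and replace $C$ by the nonempty sets among
\[ C\cap Pg,\qquad C\cap\{g\},\qquad C\setminus(Pg\cup\{g\}\cup gP),\qquad
   C\cap gP, \]
in this order. By transitivity, the required property is preserved.

{\em Sampling.} To {\em sample} a block $C$, draw $r:=\lceil6s\ln n\rceil$
independent uniform elements of $C$, and split all pieces of $C$ by each of
them in turn. The sampling {\em fails} if, for some $x,z\in C$, the set
$C\cap(Pz\setminus Px)$ has more than $|C|/s$ elements but contains no drawn
element. The algorithm need not notice a failure. A block $C$ is {\em stale}
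unless it is contained in a previously sampled block of size at most $2|C|$.

{\em Probes.} A probe of $a$ refers to three sets, all defined by the current
guess $M$:
\begin{center}
\begin{tabular}{l|l|l}
 &type I&type II\\\hline
$X$&$Ma$&$\{z\ne a:a\not<_Mz\}$\\
$F$&the lower covers of $a$&$\{y:(a,y)\mbox{ is critical}\}$\\
$L$&$\emptyset$&the lower covers of $a$
\end{tabular}
\end{center}
In both types, $F\subseteq X$ is an antichain of $M$, and $u<_My$ for all
$u\in L$ and $y\in F$. The set $F$ has more than $K$ unfinished elements, while
$L$ has at most $K$ because line 6 precedes line 7. To each $z\in X$ we assign
a {\em guard} $g(z)$ such that
\begin{equation}\label{eq:guard}
  z\le_Mg(z)\in F\qquad\mbox{or}\qquad L\ni g(z)\not<_Mz.
\end{equation}
If $z<_Ma$, take a lower cover $g(z)\ge_Mz$ of $a$. This settles type I, and
gives the second alternative in type II. If $z$ is incomparable to $a$ in $M$
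and some $u\in L$ has $u\not<_Mz$, take $g(z):=u$. In the remaining case
$Ma\subseteq Mz$, and we take for $g(z)$ an $M$-maximal element $y\ge_Mz$ of
$X$. Then $Ma\subseteq My$, and $yM\subseteq aM$ by maximality and because
$y\not<_Ma$. So $y\in F$.

To {\em probe} $a$, compare $a$ with all other elements, and each $z\in X$ with
$g(z)$ unless $g(z)=z$. This takes at most $2n$ comparisons and reveals the set
\[ Z:=\big\{z\ne a:\{a,z\}\mbox{ is wrong, or }z\in X\mbox{ and }
   \{z,g(z)\}\mbox{ is wrong}\big\}. \]
Before the probe, $\Pr(z\in Z)\le2\eps$ for each $z$.

Each step in lines 2--7 compares a new pair, refines the partition, or samples
a block for the first time, so the number of steps is bounded. If a result of
probability zero ever occurs, we let $\phi_\mu$ compare all pairs. In this way
it is correct on all of $\mathcal P(n)$.

\section{The upper bound}

In the following four lemmas, the algorithm is about to probe $a$. In
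particular, lines 1--5 do not apply.

\begin{lemma}\label{lem:sparse}
If no sampling has failed, then $|C\cap Pz|\le2|C|/s$ for all blocks $C$ and
all $z\in C$.
\end{lemma}
{\em Proof.}
Let $C_0\supseteq C$ be a sampled block with $|C_0|\le2|C|$. If $C\cap Pz$ is
nonempty, let $x$ be one of its minimal elements. Then
$C\cap Pz\subseteq C_0\cap(Pz\setminus Px)$. The latter set contains no element
drawn in the sampling of $C_0$, since splitting by it would have separated $x$
from $z$. Hence it has at most $|C_0|/s$ elements.\qed

Call $c\in X$ a {\em head} if, in the true order, $u<c$ for all $u\in L$ and
$c\not<y$ for all $y\in F$. Heads link the set $Z$ to the unknown graph $Q(P)$.

\begin{lemma}\label{lem:link}
Every head $c\notin Z$ is adjacent in $Q(P)$ to an element of $Z\cup\{a\}$.
\end{lemma}
{\em Proof.}
Define $X^*$ like $X$, but with $P$ in place of $M$. The two sets agree outside
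$Z$, so $c\in X^*$.

Assume first that $c$ has an upper cover $z\in X^*\cup\{a\}$ in $P$. If
$z\notin Z\cup\{a\}$, then $z\in X$, and (\ref{eq:guard}) also holds in $P$.
Its first alternative gives $c<z\le g(z)\in F$, which is impossible for a head.
Its second alternative contradicts $g(z)<c<z$. So $z$ is the required
neighbour.

In type I such a cover exists because $c<a$. If there is none in type II, all
upper covers of $c$ lie in $aP$. Then $cP\subseteq aP$, and in particular
$c\not\le a$. Since $a\not<c$, we can choose $x$ minimal with $x\le a$ and
$x\not<c$. Now $x\ne c$, $Px\subseteq Pc$, and $cP\subseteq aP\subseteq xP$, so
$(x,c)$ is critical. If $x\notin Z\cup\{a\}$, then $x<_Ma$, and the choice of
guards gives $x\le g(x)\in L$. This implies $x<c$, a contradiction.\qed

If $P=M$, all elements of $F$ are heads. In general, a few hidden elements of
$F$ might lie above all the others. The blocks serve to rule this out.

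\begin{lemma}\label{lem:heads}
The history determines a set $\Gamma$ of more than $K$ unfinished elements in
which the expected number of heads is at least $0.3\min\{s,|\Gamma|\}$.
\end{lemma}
{\em Proof.}
Let $F'$ and $L'$ consist of the unfinished elements of $F$ and $L$. Go through
the blocks from the top, and let $C$ be the first one at which more than $K$
elements of $F'$ have been seen. Let $\Lambda$ be the set of elements of $F'$
in blocks above $C$, so that $|\Lambda|\le K$.

(i) Assume that $|F'\cap C|\le K$. Put $\Gamma:=\Lambda\cup(F'\cap C)$, so that
$K<|\Gamma|\le2K$. If $c\in\Gamma$ is not a head, then $\{c,g\}$ is wrong for
some $g\in L$ or for some $g\in F$ with $c<g$. Such a $g$ is unfinished, and in
the second case the order of the blocks forces $g\in\Gamma$. Thus $c$ is a head
with probability at least $1-\eps|L'\cup\Gamma|\ge0.97$.

(ii) Assume that $|F'\cap C|>K$, and put $\Gamma:=C$. All its elements are
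unfinished, since finished elements form singleton blocks. Define
\[ A_u:=C\setminus uM\quad(u\in L),\qquad A_y:=C\cap My\quad(y\in F), \]
as well as $A_a:=C\setminus Ma$ in type I and $A_a:=C\cap aM$ in type II. Each
of these sets $A_g$ is disjoint from $F\cap C$, so
$|C\setminus A_g|>K\ge\eps|C|$. As line 4 does not apply, it follows that
$|A_g|<\eps|C|$. If $g$ is finished, all elements of $C$ have the same relation
to $g$, both in $P$ and in $M$, and therefore $A_g=\emptyset$.

Put $G:=\{a\}\cup L'\cup\Lambda$, so that $|G|\le3K$. Let $T$ be the set of all
$c\in C\setminus\{a\}$ such that, for every $g\in G$, $c\notin A_g$ and
$\{c,g\}$ is not wrong. Since $|C|>100$,
\[ \E\,|C\setminus T|\le1+3K\cdot2\eps|C|\le0.07\,|C|. \]
Each $c\in T$ belongs to $X$. In the true order, it lies above all of $L$ and
below no element of $\Lambda\cup(F\setminus F')$. If $c$ is not a head itself,
let $y$ be $P$-maximal in $F\cap cP$. Then $y$ is a head and belongs to
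$F'\setminus\Lambda$, so its block is not above $C$. Since $c<y$, this block is
$C$. Thus for each $c\in T$ there is a head $y\ge c$ in $C$.

If no sampling has failed, Lemma~\ref{lem:sparse} shows that one head serves at
most $1+2|C|/s\le3|C|/\min\{s,|C|\}$ elements of $T$. As line 1 does not apply,
failures contribute at most $0.01|C|$ to $\E\,|T|$. So the expected number of
heads in $C$ is at least $\frac{0.92}3\min\{s,|C|\}$.\qed

Let $\xi_{cz}$ be the indicator of $\{c,z\}\in Q(P)$. Our measure of progress is
\[ \Phi:=\sum_{c\ne z}H(\xi_{cz}), \]
where the sum is over ordered pairs and $H$ is the entropy, in natural units,
of the distribution given the current history. No step increases $\Phi$ in
expectation.

\begin{lemma}\label{lem:gain}
A probe decreases $\Phi$ by at least $k/10$ in expectation.
\end{lemma}
{\em Proof.}
Let $\eta_z$ be the indicator of $z\in Z$. Since the probe reveals $\eta_z$,
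the expected decrease of $H(\xi_{cz})$ is at least the mutual information
$I(\xi_{cz};\eta_z)$. Recall the Gibbs variational inequality
$D(\nu\|\nu')\ge\E_\nu h-\ln\E_{\nu'}e^h$ for relative entropy. Applied to the
joint distribution of two indicators $\xi,\eta$, the product of its marginals,
and $h=\xi\eta$, it gives
\begin{equation}\label{eq:info}
  I(\xi;\eta)\ge\E(\xi\eta)-\ln\big(1+(e-1)\,\E\xi\,\E\eta\big)
  \ge\E(\xi\eta)-2\,\E\xi\,\E\eta.
\end{equation}

Take $\Gamma$ from Lemma~\ref{lem:heads} and put
$m:=\min\{s,|\Gamma|\}\ge k$. We have $\E\,|Z|\le2\eps n\le k/50$, and
$\E\,d(x)\le k/10$ for all unfinished $x$ because of line 3. Hence
Lemmas~\ref{lem:link} and~\ref{lem:heads} imply
\[ \sum_{c\in\Gamma}\sum_{z\ne c}\E(\xi_{cz}\eta_z)
   \ge0.3m-\E\,|Z|-\E\,d(a)\ge0.18m. \]
On the other hand, since all degrees add up to at most $2q$,
\[ \sum_{c\in\Gamma}\sum_{z\ne c}\E\xi_{cz}\,\E\eta_z
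   \le2\eps\sum_{c\in\Gamma}\E\,d(c)
   \le2\eps\min\Big\{2q,\frac{k|\Gamma|}{10}\Big\}\le0.04m. \]
By (\ref{eq:info}), the terms of $\Phi$ with $c\in\Gamma$ decrease by at least
$0.1m$ in expectation, and the other terms do not increase in expectation.\qed

\noindent
{\em Proof of Theorem~\ref{thm:upper}.}
We first show that each line of $\phi_\mu$ causes $O(qK\log n)$ comparisons in
total, on average over $P$ and the random choices.

{\em Line 1.} The sampled blocks containing a given element shrink by a factor
of more than two each time, so there are at most $1+\log_2n$ of them. In
particular there are at most $n^2$ samplings. For every $P$, each of them fails
with probability at most $n^2e^{-r/s}\le n^{-4}$. Given that line 1 is
executed, a failure has occurred with probability more than $1/100$. So the
line is executed with probability at most $100n^{-2}$, and its expected cost is
$O(1)$.

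{\em Line 2.} A poset is determined by its covering pairs, so the entropy of
$P$ is initially at most $\ln|\mathcal P_q(n)|\le2q\ln n$. No step increases it
in expectation. A comparison in line 2 decreases it in expectation by the
entropy of the result, which is at least $-\ln(1-\eps)\ge\eps$. The expected
cost is thus at most $2q\ln n/\eps=O(qK\log n)$.

{\em Line 3.} The probability that $x$ is ever treated in this line is at most
$10/k$ times the initial expectation of $d(x)$. The expected cost is thus at
most $20qn/k\le20qK$.

{\em Line 4.} The sum of $|C|\log_2|C|$ over all blocks starts at $n\log_2n$
and never increases. Consider a split in line 4. By Markov's inequality, with
probability at least $1-4\eps\ge1/2$, at most half of $A$ and at most half of
$C\setminus A$ form wrong pairs with $g$. Then the true counterpart of $A$ and
its complement in $C$ both have at least $\eps|C|/2$ elements. Each element of
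the smaller one has its block size at least halved. So a split costing at most
$|C|$ comparisons decreases the sum by at least $\eps|C|/4$ in expectation, and
the expected cost is at most $4n\log_2n/\eps=O(nK\log n)$.

{\em Line 5.} Sampling $C$ costs at most $r|C|$ comparisons. In total this is at
most $rn(1+\log_2n)=O(qn\log^2n/K)=O(qK\log n)$.

{\em Lines 6--7.} An indicator with mean $\pi$ has entropy at most
$\pi\ln(e/\pi)\le\pi(1+2\ln n)+n^{-2}$. Hence initially $\Phi=O(q\log n)$. By
Lemma~\ref{lem:gain}, the expected number of probes is $O(q\log n/k)$. Each
costs at most $2n\le2kK$ comparisons.

{\em Line 8.} As lines 6--7 do not apply, at most $2nK$ pairs of $Q(M)$ consist
of two unfinished elements, and the others have been compared before. By
Lemma~\ref{lem:finish}, the expected cost is at most $2nK+2\eps n^2=O(nK)$.

Altogether, the average cost of $\phi_\mu$ is at most
$\tau(q):=\gamma q\sqrt n\ln^{3/2}n$ for an absolute constant $\gamma$. Fixing
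the random choices suitably, we get for each $\mu$ on $\mathcal P_q(n)$ a
deterministic algorithm with the same bound. There are only finitely many
deterministic strategies that repeat no comparison. By the minimax theorem
(cf.~\cite{Y}), some mixture $\phi_q$ of them therefore has
$c_{\phi_q}(P)\le\tau(q)$ for every $P\in\mathcal P_q(n)$.

Finally, let $\phi$ run $\phi_q$ for $q=n,2n,4n,\dots$ with independent random
choices, abandoning each run if it needs more than $4\tau(q)$ comparisons, until
one run ends. Its output is correct, since each $\phi_q$ is correct on all of
$\mathcal P(n)$. Let $q_0$ be the first value with $q_0\ge|Q(P)|$. Then
$q_0\le2|Q(P)|$ because $|Q(P)|\ge n-1$. From $q_0$ on, each run is abandoned
with probability at most $1/4$. Hence
\[ c_\phi(P)\le4\tau(q_0)\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)
   =O\big(|Q(P)|\sqrt n\log^{3/2}n\big), \]
as claimed.\qed

\end{document}
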